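\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cvar}{\mathrm{CVaR}}
\newcommand{\conv}{\rightsquigarrow}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Complete Quadrangle Theorem:\\ A Characterization of Risks and Their Statistics}
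\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Quadrangle Theorem of Grechuk, Malandii, Rockafellar and Uryasev shows that a subregular regret generates a subregular risk measure and an interval-valued, translation-equivariant statistic. These properties do not characterize the pairs that can be generated. We prove one further property, an envelope formula for the endpoints of the statistic, and show that it makes the theorem an equivalence on every $\cL^p$, $1\le p\le\infty$, for general and for monotone regrets. For $p<\infty$ we then characterize the everywhere-defined statistics themselves by semicontinuity and growth. The characterization covers every combination of monotonicity (on separable spaces), positive homogeneity and law invariance, and it fails for $p=\infty$. One consequence is that a single explicit coherent risk measure can be paired with every statistic that a law-invariant coherent regret generates together with a finite risk. In contrast, the only single-valued statistic that a monotone regret can pair with CVaR is CVaR itself.
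\end{abstract}

\section{Introduction}

This paper strengthens the Quadrangle Theorem of Grechuk, Malandii, Rockafellar and Uryasev \cite[Theorem~13]{GMRU} from an implication to a characterization. We recall all the definitions and reprove the parts of that theorem that we need.

\paragraph{Background.}
A risk quadrangle \cite{RU} is determined by its regret $\cV$. The error $\cE$, risk $\cR$, deviation $\cD$ and statistic $\cS$ are obtained from it by
\begin{equation}\label{eq:quad}
\begin{gathered}
\cE(X)=\cV(X)-\E[X],\qquad \cD(X)=\cR(X)-\E[X],\\
\cR(X)=\inf_C\{C+\cV(X-C)\},\qquad \cS(X)=\argmin_C\{C+\cV(X-C)\}.
\end{gathered}
\end{equation}
The Quadrangle Theorem describes the output of this construction. It was proved in \cite{RU}, freed from a limit condition in \cite{RR}, and extended to subregular regrets in \cite{GMRU}. In its latest form it says that $\cR$ is a subregular risk measure, that $\cS(X)$ is a nonempty compact interval wherever $\cR(X)$ is finite, and that $\cS(X+C)=\cS(X)+C$.

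\paragraph{Motivation.}
In applications the construction is usually needed in reverse: the risk or the statistic is given, and a regret has to be found.

\medskip
\textbf{\textit{Practical aspects.}}
A regret with statistic $\cS$ provides a convex regression problem whose optimal residual $Z$ satisfies $0\in\cS(Z)$. Such regrets have been found case by case, for instance for mixed quantiles \cite{RU}, conditional value-at-risk (CVaR) \cite{RRM}, expectiles \cite{KMU} and the biased mean \cite{MU}. The general inverse results prescribe only the risk. Every regular risk measure comes from a regular regret (\cite{RR}, \cite[Theorem~4.4]{Royset}), and there are analogous statements for subregular \cite{GMRU} and coherent \cite[Proposition~1]{SYYZ} risk measures. They do not tell us which statistics are possible, either for a given risk or at all.

\medskip
\textbf{\textit{Theoretical aspects.}}
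We answer both questions.
\begin{itemize}
\item Theorem~\ref{thm:main} gives necessary and sufficient conditions for a pair $(\cR,\cS)$ to be generated by a subregular regret, or by a monotone one, and gives a formula for the regret. Its ``only if'' half sharpens parts (c)--(e) of the theorem in \cite{GMRU}. No finiteness or homogeneity is assumed.
\item Theorem~\ref{thm:stat} characterizes the statistics without reference to a risk measure. For a positively homogeneous statistic on $\cL^p$, $p<\infty$, the only condition beyond those already known is semicontinuity. A monotone regret exists exactly when semicontinuity holds for a weaker convergence, which controls the upper tail in $\cL^p$ and the lower tail in a weighted $\cL^1$. Proposition~\ref{prop:infty} shows that the restriction $p<\infty$ is needed.
\item Theorem~\ref{thm:finite} treats positively homogeneous pairs on finitely many scenarios. There the conditions reduce to semicontinuity and two elementary implications.
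\end{itemize}
These are existence and structure results. We make no claim about the cost of evaluating the regrets that they produce.

\medskip
\textbf{\textit{Related ideas.}}
The closest results that we know come from other fields. Brown \cite{Brown} characterized, in finite dimensions, the set-valued maps that are metric projections onto a subspace for some norm, and Vesel\'y \cite{Vesely} studied that problem in infinite dimensions. When the error is a norm, the statistic is the metric projection onto the constants. We therefore claim no novelty for the symmetric, positively homogeneous case of Theorem~\ref{thm:stat}(a). Baes, Diehl and Necoara \cite{BDN} showed that continuous feedback laws in finite dimensions are solution maps of parametric convex programs.

From this line of work we take the idea of lifting a graph by a rotund convex function and passing to the convex hull. Our envelope condition is a form of generalized convexity in the sense of \cite{DK}, and Proposition~\ref{prop:expose} adapts the classical local uniform rotundity of Orlicz norms \cite{Kaminska}. The additional difficulties here are a prescribed risk, monotonicity and law invariance. In particular, for $p>1$ on an atomless space, the deviation of a monotone risk measure never dominates a positive multiple of $\|X-\E[X]\|_p$, so it cannot be obtained by renorming $\cL^p$.

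\paragraph{Outline.}
Section~\ref{sec:ex} illustrates the results. Section~\ref{sec:theory} gives the definitions and proves the two characterizations. Section~\ref{sec:given} treats finitely many scenarios and CVaR.

\section{Examples}\label{sec:ex}

In this section the probability space is $[0,1]$ with Lebesgue measure and $p<\infty$. Throughout the paper, $X^\circ=X-\E[X]$ and $X_+=\max\{X,0\}$.

\begin{example}[Universal Coherent Quadrangle]\label{ex:univ}
Let
\[
N(X)=\inf\Big\{r>0:\ \E\Big[\sqrt{1+(X^\circ/r)^2}-1+(X^\circ/r)_+^p\Big]\le1\Big\}.
\]
Let $\cS=[\cS^-,\cS^+]$ be law invariant, positively homogeneous and translation equivariant, with nonempty compact values. Suppose that $\cS^-$ is lower and $\cS^+$ is upper semicontinuous along sequences with $\|X_n-X\|_1+\|(X_n-X)_+\|_p\to0$. Theorem~\ref{thm:stat} and its proof show that the following quadrangle is regular and law invariant, with coherent risk and regret. Here $\cG^*$ is the convex conjugate of $\cG$.

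\begin{tcolorbox}[title=Universal Coherent Quadrangle,halign title=center,colback=white,colbacktitle=white,coltitle=black,fonttitle=\bfseries]
\vspace{-0.4cm}
\begin{align*}
\cS(X)&=\text{the prescribed statistic}\\
\cR(X)&=\E[X]+\tfrac1{18}N(X)\\
\cD(X)&=\tfrac1{18}N(X)\\
\cV(X)&=\sup_{Q\ge0}\{\E[QX]-\cG^*(Q)\},\quad\text{where }\cG=\cR+\dist(0,\cS(\cdot))\\
\cE(X)&=\cV(X)-\E[X]
\end{align*}
\end{tcolorbox}

Conversely, these hypotheses hold for the statistic of every law-invariant subregular quadrangle with finite risk and a monotone, positively homogeneous regret. So this one risk measure carries all such statistics.

The hypotheses hold for quantile intervals and for the Hodges--Lehmann center, which is the median interval of $(X+X')/2$ with $X'$ an independent copy of $X$. Indeed, their endpoints are semicontinuous under convergence in law. They also hold, by $\cL^1$-continuity, for trimmed means and for the minimum or the median of finitely many expectiles.
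\end{example}

\begin{example}[Mean Plus Standard Deviation]
Let $p=2$ and $k\ne0$. By Theorem~\ref{thm:stat}, $\cS(X)=\E[X]+k\sigma(X)$ is a statistic, but no monotone regret generates it. To see the latter, let $X_n=-\P(F_n)^{-1/2}1_{F_n}$ with $0<\P(F_n)\to0$. Then $(X_n)_+=0$, and $\E[W|X_n|]\le\|W1_{F_n}\|_2\to0$ for every $W\in\cL^2$ with $W\ge1$. However, $\cS(X_n)\to k\ne\cS(0)$. On the other hand, $\E[X]+k\|(X^\circ)_+\|_2$ is covered by Example~\ref{ex:univ} for every real $k$.
\end{example}

\begin{example}[Pairs That Cannot Be Generated]
The lower median is translation equivariant, but it is discontinuous along $1_{F_n}$ when $F_n$ decreases strictly in probability to an event of probability $1/2$. Hence it is not the statistic of any subregular quadrangle. The mean is the statistic of a monotone regret, and $\cvar_\alpha$ is the risk of a monotone regret. By Proposition~\ref{prop:cvar}, no monotone regret generates both.
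\end{example}

\section{Theoretical Framework}\label{sec:theory}

\subsection{Definitions and Axioms}

We work in $\cL^p$ over a probability space, with $p\in[1,\infty]$ and conjugate exponent $q$. Topological terms refer to the norm unless stated otherwise. A functional is \emph{monotone} if it is nondecreasing for the almost sure order. We write $\E$ also for the functional $X\mapsto\E[X]$. Whenever law invariance is mentioned, we assume that $p<\infty$ and that the probability space is standard and atomless.

\begin{definition}[Subregular regret and risk, \cite{GMRU}]
Let $\cV,\cR:\cL^p\to(-\infty,\infty]$ be closed and convex.
\begin{itemize}
\item $\cV$ is a \emph{subregular regret} if $\cV(0)=0$, $\cV\ge\E$, and each $X\ne0$ admits $t>0$ with $\cV(tX)>\E[tX]$.
\item $\cR$ is a \emph{subregular risk measure} if $\cR(C)=C$ for constants, $\cR\ge\E$, and each nonconstant $X$ admits $t>0$ with $\cR(tX)>\E[tX]$.
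\end{itemize}
They are \emph{regular} if $t=1$ always works. A closed convex monotone $\cR$ with $\cR(C)=C$ for constants is \emph{coherent in the general sense}.
\end{definition}

We say that $\cV$ \emph{generates} $(\cR,\cS)$ if \eqref{eq:quad} holds, where $\cS$ is defined on $\dom\cR$. The \emph{slope} of an affine functional $B$ is $s=B(1)-B(0)$, so that $B(X+C)=B(X)+sC$. A \emph{tangent} of a convex functional at $X_0$ is a continuous affine minorant that agrees with it at $X_0$.

We use three standard facts.
\begin{itemize}
\item A proper closed convex functional is the supremum of its continuous affine minorants.
\item A finite closed convex functional on a Banach space is continuous and has a tangent at every point.
\item An affine minorant $B$ of a proper monotone functional is monotone. (For $X$ in the domain and $Y\ge0$, the values $B(X-tY)$, $t>0$, are bounded above.)
\end{itemize}
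Every affine minorant of a risk measure has slope one, and therefore $\cR(X+C)=\cR(X)+C$.

\begin{definition}[Bounds and statistic axioms]
Let $\cR$ be a subregular risk measure, let $\cD=\cR-\E$, and let $\cS$ be a set-valued map on $\dom\cR$ such that
\begin{itemize}
\item[\rm(S1)] $\cS(X)=[\cS^-(X),\cS^+(X)]$ is a nonempty compact interval, $\cS(X+C)=\cS(X)+C$, and $0\in\cS(0)$.
\end{itemize}
Let $\lambda>0$ and let $A$ be a continuous affine functional of slope one. We call $L=A-\lambda\cD$ a \emph{lower $\cD$-bound} if $L\le\cS^-$ on $\dom\cR$. We call $U=A+\lambda\cD$ an \emph{upper $\cD$-bound} if $U\ge\cS^+$ on $\dom\cR$. A lower bound has \emph{monotone type} if $\lambda\E+A$ is monotone, and an upper bound has monotone type if $\lambda\E-A$ is monotone. The envelope axioms are:
\begin{itemize}
\item[\rm(S2)] on $\dom\cR$, $\cS^-$ is the supremum of the lower $\cD$-bounds and $\cS^+$ is the infimum of the upper $\cD$-bounds;
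\item[\rm(S2$'$)] the same holds when only bounds of monotone type are used.
\end{itemize}
\end{definition}

We call $\cS$ \emph{positively homogeneous} if $\cS(tX)=t\cS(X)$ for $t>0$. Under (S1) this forces $\cS(0)=\{0\}$. Given (S1), we put
\begin{equation}\label{eq:G}
\cG(X)=\cR(X)+\dist(0,\cS(X))=\cR(X)+\max\{0,\cS^-(X),-\cS^+(X)\}
\end{equation}
on $\dom\cR$, and $\cG=\infty$ elsewhere. This functional need not be convex.

\subsection{The Complete Quadrangle Theorem}

The following test will be used to verify each regret that we construct.

\begin{proposition}\label{prop:test}
Let $\cR$ be a subregular risk measure and let $\cS$ satisfy {\rm(S1)}. Let $\cV$ be closed and convex with $\cR\le\cV\le\cG$. Suppose that $\cV(X)>\cR(X)$ whenever $X\in\dom\cR$ and $0\notin\cS(X)$. Then $\cV$ is a subregular regret that generates $(\cR,\cS)$. It is regular if $\cR$ is regular and $\cS(0)=\{0\}$.
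\end{proposition}

\begin{proof}
For $X\in\dom\cR$, the hypotheses give $\cV(X)=\cR(X)$ if and only if $0\in\cS(X)$. For all $X$ and $C$,
\[
C+\cV(X-C)\ge C+\cR(X-C)=\cR(X).
\]
When $X\in\dom\cR$, equality holds exactly for $C\in\cS(X)$. This proves \eqref{eq:quad}. Also $\cV(0)=0$ and $\cV\ge\E$. For nonconstant $X$, the required strict inequality is inherited from $\cR$. For a constant $C$ we have $\cV(C)>C$ unless $-C$ lies in the bounded set $\cS(0)$.
\end{proof}

\begin{theorem}[Complete Quadrangle Theorem]\label{thm:main}
Let $p\in[1,\infty]$, let $\cR:\cL^p\to(-\infty,\infty]$, and let $\cS$ be a map from $\dom\cR$ to the subsets of $\R$.
\begin{itemize}
\item[\rm(a)] A subregular regret generating $(\cR,\cS)$ exists if and only if $\cR$ is a subregular risk measure and $\cS$ satisfies {\rm(S1)} and {\rm(S2)}.
\item[\rm(b)] A monotone subregular regret generating $(\cR,\cS)$ exists if and only if $\cR$ is a monotone subregular risk measure and $\cS$ satisfies {\rm(S1)} and {\rm(S2$'$)}.
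\item[\rm(c)] In {\rm(a)} one can take for $\cV$ the supremum of the continuous affine minorants of $\cG$, and in {\rm(b)} the supremum of those that are monotone. This regret has the same domain as $\cR$. It is positively homogeneous if $\cR$ and $\cS$ are, and law invariant if $\cR$ and $\cS$ are. It is regular if $\cR$ is regular and $\cS(0)=\{0\}$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: subregularity and {\rm(S1)}.} This step recovers the conclusions of \cite{GMRU}. Let $\cV$ be a subregular regret, so that $\cD(X)=\inf_C\cE(X-C)$. The error is positive at some positive constant and at some negative constant, and it vanishes at $0$. Hence it has continuous affine minorants of both positive and negative slope. These give $\delta,K>0$ with
\begin{equation}\label{eq:coerc}
\cE(X-C)\ge\delta|C|-K(1+\|X\|_p)\qquad\text{for all }X,\ C.
\end{equation}
Thus $C\mapsto\cE(X-C)$ is closed, convex and coercive. Together with $\cE\ge0=\cE(0)$, this gives (S1).

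The functional $\cD$ is convex, nonnegative and zero on constants. Suppose that $X_n\to X$ and $\cD(X_n)\le b$, and choose $C_n\in\cS(X_n)$. By \eqref{eq:coerc} the $C_n$ have a cluster point $C$, and $\cE(X-C)\le b$. So $\cD$ is closed.

Suppose that $\cD(nX)=0$ for all $n$, and choose $C_n\in\cS(nX)$. By \eqref{eq:coerc}, $C_n/n$ has a cluster point $C$. For $0<t\le n$,
\[
\cE\big(t(X-C_n/n)\big)\le (t/n)\,\cE(nX-C_n)=0.
\]
Closedness gives $\cE(t(X-C))=0$ for all $t>0$, so $X=C$. Therefore $\cR$ is subregular. It is clear from \eqref{eq:quad} that $\cR$ inherits monotonicity from $\cV$, and that both $\cR$ and $\cS$ inherit positive homogeneity and law invariance.

\smallskip
\emph{Step 2: the envelope formula.} Let $\mathfrak B$ be any family of continuous affine functionals whose supremum is $\cE$. Fix $X_0\in\dom\cR$ and $C_0\notin\cS(X_0)$. Since $\cE(X_0-C_0)>\cD(X_0)$, there is $B\in\mathfrak B$, of slope $s$ say, with
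\begin{equation}\label{eq:sep1}
B(X_0)-sC_0>\cD(X_0).
\end{equation}
Since $B\le\cE$,
\begin{equation}\label{eq:sep2}
B(X)-sC\le\cD(X)\qquad\text{for all }X\in\dom\cR,\ C\in\cS(X).
\end{equation}
Comparing the two at $X=X_0$ gives $s(C-C_0)>0$ for $C\in\cS(X_0)$.

If $C_0<\cS^-(X_0)$, then $s>0$. By \eqref{eq:sep2}, $(B-\cD)/s$ is a lower $\cD$-bound, and by \eqref{eq:sep1} its value at $X_0$ exceeds $C_0$. If $C_0>\cS^+(X_0)$, then $s<0$, and $(B-\cD)/s$ is an upper $\cD$-bound whose value at $X_0$ is less than $C_0$. This proves (S2), using only bounds of the form $(B-\cD)/s$ with $B\in\mathfrak B$.

For these bounds $A=B/s$ and $\lambda=1/|s|$. For either sign of $s$, monotone type means that $(\E+B)/|s|$ is monotone. This holds when $\cV$ is monotone, because $\E+B$ is an affine minorant of $\cV$. So (S2$'$) holds in that case.

\smallskip
\emph{Step 3: sufficiency.} Assume the conditions in (a) or (b), and define $\cV$ as in (c). To a lower bound $L=A-\lambda\cD$ and to an upper bound $U=A+\lambda\cD$ associate, respectively,
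\[
H_L=\frac{\cR+\lambda\E+A}{1+\lambda},\qquad H_U=\frac{\cR+\lambda\E-A}{1+\lambda}.
\]
In case (b), use only bounds of monotone type. The functionals $\cR$, $H_L$ and $H_U$ are proper, closed and convex, and in case (b) they are monotone. On $\dom\cR$,
\[
H_L=\cR+\frac{L}{1+\lambda},\qquad H_U=\cR-\frac{U}{1+\lambda}.
\]
By \eqref{eq:G}, all of them lie below $\cG$. Their continuous affine minorants are therefore among those that define $\cV$, so all of them lie below $\cV$. In particular $\cR\le\cV\le\cG$.

Let $X\in\dom\cR$ and $0\notin\cS(X)$. The envelope axiom supplies either $L$ with $L(X)>0$ or $U$ with $U(X)<0$. In both cases $\cV(X)>\cR(X)$. Proposition~\ref{prop:test} now proves sufficiency and the claim about regularity.

\smallskip
\emph{Step 4: invariance.} If $\cG$ is positively homogeneous, the family of minorants that defines $\cV$ is invariant under $B\mapsto t^{-1}B(t\,\cdot)$ for $t>0$. Hence $\cV$ is positively homogeneous.

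Suppose that $\cG$ is law invariant, and put $\cG^*(Q)=\sup_X\{\E[QX]-\cG(X)\}$. Then $\cV(X)=\sup_Q\{\E[QX]-\cG^*(Q)\}$, where $Q$ ranges over $\cL^q$ in case (a) and over its nonnegative elements in case (b). Write $\sim$ for equality in law. The Hardy--Littlewood identity on an atomless space states that
\[
\sup_{X'\sim X}\E[QX']=\int_0^1F_Q^{-1}(u)F_X^{-1}(u)\,du=\sup_{Q'\sim Q}\E[Q'X].
\]
The first equality shows that $\cG^*$ is law invariant. The second then shows that $\cV$ is.
\end{proof}

\subsection{Construction of Quadrangles from a Statistic}

We now prescribe only the statistic. It is defined on all of $\cL^p$, which means that the risk is to be finite. Write $|\cS(X)|=\max\{\cS^+(X),-\cS^-(X)\}$.

\begin{definition}[Semicontinuity]
A \emph{weight} is a random variable $W\in\cL^q$ with $W\ge1$. A sequence $X_n$ \emph{$W$-converges} to $X$ if
\[
\|(X_n-X)_+\|_p+\E[W|X_n-X|]\to0.
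\]
The map $\cS$ is \emph{semicontinuous} if
\[
\liminf_n\cS^-(X_n)\ge\cS^-(X)\quad\text{and}\quad\limsup_n\cS^+(X_n)\le\cS^+(X)
\]
whenever $X_n\to X$ in norm. It is \emph{$W$-semicontinuous} if this holds whenever $X_n$ $W$-converges to $X$.
\end{definition}

\begin{theorem}[Statistic Theorem]\label{thm:stat}
Let $p\in[1,\infty)$, and let $\cS$ be defined on $\cL^p$ and satisfy {\rm(S1)}.
\begin{itemize}
\item[\rm(a)] $\cS$ is the statistic of a subregular regret if and only if it is semicontinuous and $|\cS|\le\Phi$ for some finite continuous convex functional $\Phi$.
\item[\rm(b)] Let $\cL^p$ be separable. Then $\cS$ is the statistic of a monotone subregular regret if and only if, for some weight $W$, it is $W$-semicontinuous and
\[
|\cS(X)|\le K\big(1+\E[W|X|]+\cR_0(X)_+\big)\qquad\text{for all }X,
\]
with a constant $K$ and a finite $\cR_0$ that is coherent in the general sense. Separability is needed only for ``only if''.
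\item[\rm(c)] If $\cS$ is positively homogeneous, the growth conditions in {\rm(a)} and {\rm(b)} can be omitted. The regret can then be chosen positively homogeneous, with a risk measure that is independent of $\cS$ in {\rm(a)} and depends on $\cS$ only through $W$ in {\rm(b)}.
\item[\rm(d)] In {\rm(a)--(c)}, the regret can be chosen law invariant if and only if $\cS$ is law invariant and the stated conditions hold with $W=1$ and with $\Phi$ or $\cR_0$ law invariant.
\end{itemize}
In each case the regret can be chosen finite, with regular risk, and it is then regular if $\cS(0)=\{0\}$.
\end{theorem}

\begin{proof}[Proof of necessity]
The risk is finite, hence continuous, so all $\cD$-bounds are continuous. Semicontinuity follows from (S2). For one lower bound $L$ and one upper bound $U$, the functional $\Phi=\max\{U,-L\}$ is continuous and convex, and $|\cS|\le\Phi$. This settles (a).

In (b), the open sets $\{(X,r):r<B(X)\}$, with $B$ a continuous affine minorant of $\cE$, cover $\{(X,r):r<\cE(X)\}$. By separability, countably many of them suffice. So in Step 2 above we may take a countable family $\mathfrak B$, with members $B_k(X)=\E[Q_kX]-a_k$. Put
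\[
W=1+\sum_{k\ge1}2^{-k}\frac{|Q_k|}{1+\|Q_k\|_q}.
\]
Let $X_n$ $W$-converge to $X$. Then $\E[X_n]\to\E[X]$ and $B_k(X_n)\to B_k(X)$ for each $k$. By monotonicity and continuity,
\[
\cR(X_n)\le\cR\big(X+(X_n-X)_+\big)\to\cR(X),
\]
so $\limsup_n\cD(X_n)\le\cD(X)$. The lower bounds from Step 2 are therefore lower semicontinuous along this sequence, and the upper bounds are upper semicontinuous. Hence $\cS$ is $W$-semicontinuous. Choose $L$ and $U$ among these bounds. Since $|\cS|\le\max\{U,-L\}$ and $\cD(X)\le\cR(X)_++\E|X|$, the growth condition holds with $\cR_0=\cR$.

For (d) we use the theorem of Filipovi\'c and Svindland \cite{FS}: a law-invariant closed convex functional on $\cL^p$ is the restriction of one on $\cL^1$. Applied to $\cE$, it lets us choose $\mathfrak B$ to consist of functionals $\E[QX]-a$ with $Q$ bounded. The preceding arguments then work with $W=1$, with $\cR_0=\cR$, and with $\Phi(X)=K(1+\E|X|+\cD(X))$ for large $K$.
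\end{proof}

For sufficiency we need a deviation that is rotund enough to satisfy the envelope axiom. We treat (a) and (b) together. Let $h(x)=\sqrt{1+x^2}-1$, and fix the following notation.
\begin{center}
\begin{tabular}{lllll}
\hline
 & weight & $\psi(x)$ & $\nu(X)$ & meaning of $X_n\conv X$\\
\hline
case (a) & $W=1$ & $h(x)+|x|^p$ & $\|X^\circ\|_p$ & norm convergence\\
case (b) & the given $W$ & $h(x)+x_+^p$ & $\|(X^\circ)_+\|_p$ & $W$-convergence\\
\hline
\end{tabular}
\end{center}
In both cases $\psi$ is strictly convex and $\psi\ge\psi(0)=0$. Also, $X_n\conv X$ and $t_n\to t>0$ imply $t_nX_n\conv tX$. In case (b) this follows from $(t_nX_n-tX)_+\le t_n(X_n-X)_++|t_n-t||X|$. Define
\[
N(X)=\inf\{r>0:\E[\psi(X^\circ/r)]\le1\},\qquad w(X)=\E[WX^\circ],\qquad M=\sqrt{N^2+w^2}.
\]
From $0\le h(x)\le|x|$ and $|x|=2x_+-x$ we obtain
\begin{equation}\label{eq:NM}
\nu(X)\le N(X)\le2\|X^\circ\|_p,\qquad \E[W|X^\circ|]\le(2\|W\|_q+1)M(X).
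\end{equation}
The functionals $N$ and $M$ are sublinear and continuous. They are unchanged by adding constants, and they are positive exactly at nonconstant $X$. By \eqref{eq:NM}, $M(X_n)\to0$ implies $X_n^\circ\conv0$.

\begin{proposition}\label{prop:expose}
Let $M(X_0)=1$. There is a continuous linear functional $\ell\le M$ with $\ell(X_0)=1$ that has the following property. If $M(X_n)=1$ and $\ell(X_n)\to1$, then
\[
N(X_n)\to N(X_0),\qquad w(X_n)\to w(X_0),\qquad X_n^\circ\conv X_0^\circ.
\]
\end{proposition}

\begin{proof}
For nonconstant $X$ put $Y=X^\circ/N(X)$, and define $Y_0$ and $Y_n$ in the same way. The function $t\mapsto\E[\psi(tX^\circ)]$ is finite and convex, hence continuous, so $\E[\psi(Y)]=1$.

Let $\psi'$ be the right derivative of $\psi$. Then $\psi'(Y_0)\in\cL^q$, and $\beta:=\E[\psi'(Y_0)Y_0]\ge\E[\psi(Y_0)]=1$. Put $\ell_N(X)=\E[\psi'(Y_0)X^\circ]/\beta$. For nonconstant $X$,
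\begin{equation}\label{eq:breg}
\E\big[\psi(Y)-\psi(Y_0)-\psi'(Y_0)(Y-Y_0)\big]=\beta\Big(1-\frac{\ell_N(X)}{N(X)}\Big).
\end{equation}
The integrand is nonnegative. So $\ell_N\le N$, with equality at $X_0$. Set $\ell=N(X_0)\ell_N+w(X_0)w$. Then $\ell(X_0)=1$, and by Cauchy--Schwarz in $\R^2$,
\[
\ell(X)\le N(X_0)N(X)+w(X_0)w(X)\le M(X).
\]

Let $M(X_n)=1$ and $\ell(X_n)\to1$. The gaps in both of these inequalities tend to zero. The second gap shows that the unit vectors $(N(X_n),w(X_n))$ converge to $(N(X_0),w(X_0))$. Since $N(X_0)>0$, the first then shows that $\ell_N(X_n)/N(X_n)\to1$.

By \eqref{eq:breg}, every subsequence has a further subsequence along which the integrand tends to zero almost surely. Along it, $Y_n\to Y_0$ almost surely by strict convexity. Since $\E[\psi(Y_n)]=1=\E[\psi(Y_0)]$, Scheff\'e's lemma shows that the $\psi(Y_n)$ converge in $\cL^1$, so they are uniformly integrable. They dominate $|Y_n|^p$ in case (a) and $(Y_n)_+^p$ in case (b). Vitali's theorem gives
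\[
\|Y_n-Y_0\|_p\to0\ \text{ in case (a)},\qquad \|(Y_n-Y_0)_+\|_p\to0\ \text{ in case (b)}.
\]
These limits therefore hold for the whole sequence. As $X_n^\circ=N(X_n)Y_n$, they also hold with $X_n^\circ-X_0^\circ$ in place of $Y_n-Y_0$. Finally, in case (b),
\[
\E[W|X_n^\circ-X_0^\circ|]=2\,\E[W(X_n^\circ-X_0^\circ)_+]-\big(w(X_n)-w(X_0)\big)\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:stat}]
We refer to the situation of part (c) as the homogeneous case, and to that of parts (a) and (b) as the general case. Put $T^\pm(X)=\cS^\pm(X)-\E[X]=\cS^\pm(X^\circ)$.

\smallskip
\emph{Step 1: growth.} In the general case, let $\Psi(X)=(\Phi(X^\circ)-\Phi(0))_+$ in (a) and $\Psi(X)=\cR_0(X^\circ)_+$ in (b). This functional is continuous, convex, nonnegative and zero on constants. By the growth condition and \eqref{eq:NM},
\begin{equation}\label{eq:grow}
|T^\pm|\le K_1(1+M+\Psi)
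\end{equation}
for some $K_1$. In the homogeneous case we have instead
\begin{equation}\label{eq:growh}
|T^\pm|\le K_1M.
\end{equation}
Otherwise scaling would give $X_n$ with $M(X_n)\to0$ and $|\cS(X_n^\circ)|\ge1$. This contradicts semicontinuity at $0$, because $\cS(0)=\{0\}$.

\smallskip
\emph{Step 2: the risk measure.} Let $c=1/(14+4\E[W])$ and define
\begin{equation}\label{eq:D}
\cD=\begin{cases}c\,(M+w)&\text{in the homogeneous case},\\
c\,(M+w+h(N)+\Psi)&\text{in the general case.}\end{cases}
\end{equation}
This functional is finite, continuous, convex and zero on constants. It is positive elsewhere, since $M>|w|$ when $N>0$. Hence $\cR=\E+\cD$ is a regular risk measure. Any tangent of $\cD$ has the form $B(X)=\E[QX]-a$ with $\E[Q]=0$ and $a\ge0$.

We claim that in case (b) every tangent satisfies
\begin{equation}\label{eq:Q}
Q\ge-\tfrac12.
\end{equation}
Let $X\le0$ with $m=\E|X|>0$. Then $X^\circ\le m$ and $\E|X^\circ|\le2m$. Therefore $\E[\psi(X^\circ/(3m))]\le\frac23+3^{-p}\le1$, so $h(N(X))\le N(X)\le3m$. We also have $w(X)\le m\E[W]$, $M+w\le N+2w_+$, and $\Psi(X)\le m$. Adding these bounds gives
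\[
\cD(X)\le c\,(7+2\E[W])\,m=m/2.
\]
Taking $X=-t1_F$ and letting $t\to\infty$ yields $\E[Q1_F]\ge-\P(F)/2$ for every event $F$. This proves \eqref{eq:Q}. In particular, in case (b), $\cR$ is a supremum of monotone affine functionals and so is monotone.

In both (a) and (b), H\"older's inequality now gives
\begin{equation}\label{eq:B}
B(X)\le\E[(Q+1)X^\circ]\le\|Q+1\|_q\,\nu(X)\le\|Q+1\|_q\,M(X).
\end{equation}

\smallskip
\emph{Step 3: choice of a tangent.} Fix $X_0$ and $\varepsilon>0$, and write $N_0=N(X_0)$ and $M_0=M(X_0)$. If $X_0$ is nonconstant, take $\ell$ from Proposition~\ref{prop:expose} applied to $X_0/M_0$. If $X_0$ is constant, take $\ell=0$.

Form a tangent $B$ of $\cD$ at $X_0$ by replacing each term of \eqref{eq:D} with a tangent. For $M+w$ use $\ell+w$. For $h(N)$ use $h(N_0)+h'(N_0)(B_N-N_0)$, where $B_N$ is a tangent of $N$ at $X_0$. For $\Psi$ use any tangent. The gap $\Gamma=\cD-B$ is convex and nonnegative, and $\Gamma(X_0)=0$. In the homogeneous case $\Gamma=c(M-\ell)$. In the general case, since $h'(N_0)\ge0$,
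\begin{equation}\label{eq:gap}
\Gamma\ge c\,(M-\ell)+c\,\big[h(N)-h(N_0)-h'(N_0)(N-N_0)\big],
\end{equation}
and both terms on the right are nonnegative. It remains to construct $\cD$-bounds that come within $\varepsilon$ of $\cS^\pm$ at $X_0$.

\smallskip
\emph{Step 4: the general case.} We first show that $\Gamma(X_n)\to0$ implies $M(X_n)\to M_0$ and $X_n^\circ\conv X_0^\circ$. If $X_0$ is constant, this follows from $\Gamma\ge cM$. Otherwise, \eqref{eq:gap} and the strict convexity of $h$ give $N(X_n)\to N_0>0$. So $M(X_n)$ is eventually bounded away from zero, and \eqref{eq:gap} gives $\ell(X_n)/M(X_n)\to1$. Proposition~\ref{prop:expose} yields
\[
N(X_n)/M(X_n)\to N_0/M_0,\qquad X_n^\circ/M(X_n)\conv X_0^\circ/M_0.
\]
Hence $M(X_n)\to M_0$ and $X_n^\circ\conv X_0^\circ$.

By semicontinuity, there is therefore $\delta>0$ such that on $\{\Gamma\le\delta\}$,
\begin{equation}\label{eq:near}
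M\le M_0+1,\qquad T^-\ge T^-(X_0)-\varepsilon,\qquad T^+\le T^+(X_0)+\varepsilon.
\end{equation}
Suppose that $\Gamma(X)>\delta$. Put $\theta=\delta/\Gamma(X)$ and $X'=\theta X+(1-\theta)X_0$. Convexity gives $\Gamma(X')\le\delta$, so
\[
\theta M(X)\le M(X')+M(-X_0)\le M_0+1+M(-X_0).
\]
Thus $M$ is at most a constant multiple of $\Gamma$ on $\{\Gamma>\delta\}$. The same is true of $\Psi$, by \eqref{eq:B} and $c\Psi\le\cD=\Gamma+B$. By \eqref{eq:grow} it is true of $|T^\pm|$. Combining this with \eqref{eq:near}, for all large $\lambda$ we have, on the whole space,
\[
L:=\E+T^-(X_0)-\varepsilon-\lambda\Gamma\le\cS^-,\qquad
U:=\E+T^+(X_0)+\varepsilon+\lambda\Gamma\ge\cS^+.
\]
Up to additive constants, $L=(\E+\lambda B)-\lambda\cD$ and $U=(\E-\lambda B)+\lambda\cD$. Since $B$ has slope zero, these are $\cD$-bounds. Their values at $X_0$ are $\cS^-(X_0)-\varepsilon$ and $\cS^+(X_0)+\varepsilon$. They have monotone type if $\lambda+1+\lambda Q\ge0$ and $\lambda-1+\lambda Q\ge0$. In case (b), \eqref{eq:Q} ensures this for $\lambda\ge2$.

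\smallskip
\emph{Step 5: the homogeneous case.} Put $\kappa^\pm=(T^\pm(X_0)\pm\varepsilon)/\cD(X_0)$ if $X_0$ is nonconstant, and $\kappa^\pm=0$ otherwise. We claim that for all large $\lambda$,
\begin{equation}\label{eq:hom}
\kappa^-\cD-\lambda\Gamma\le T^-,\qquad T^+\le\kappa^+\cD+\lambda\Gamma.
\end{equation}
For constant $X_0$ this follows from \eqref{eq:growh}, since $\Gamma=cM$.

Let $X_0$ be nonconstant. All terms in \eqref{eq:hom} are positively homogeneous and vanish on constants. If the first inequality failed for arbitrarily large $\lambda$, there would be $X_n$ with $M(X_n)=M_0$ and
\[
T^-(X_n)<\kappa^-\cD(X_n)-n\Gamma(X_n).
\]
By \eqref{eq:growh} and $0\le\cD\le2cM$, this forces $\Gamma(X_n)\to0$. Proposition~\ref{prop:expose} then gives $X_n^\circ\conv X_0^\circ$ and $\cD(X_n)\to\cD(X_0)$. Hence
\[
T^-(X_0)\le\liminf_nT^-(X_n)\le\kappa^-\cD(X_0)=T^-(X_0)-\varepsilon,
\]
a contradiction. The second inequality follows by applying the same argument to $-T^+$ and $-\kappa^+$.

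By \eqref{eq:hom}, for large $\lambda$ the functionals
\[
L=(\E+\lambda B)-(\lambda-\kappa^-)\cD,\qquad U=(\E-\lambda B)+(\lambda+\kappa^+)\cD
\]
are $\cD$-bounds, and they are within $\varepsilon$ of $\cS^\pm$ at $X_0$. They have monotone type if $\lambda-\kappa^-+1+\lambda Q\ge0$ and $\lambda+\kappa^+-1+\lambda Q\ge0$. In case (b), \eqref{eq:Q} ensures this for large $\lambda$.

\smallskip
We have proved (S2) in case (a) and (S2$'$) in case (b). The risk measure is positively homogeneous in the homogeneous case. Under the conditions of (d) we have $w=0$, and the risk measure is law invariant. Theorem~\ref{thm:main} now supplies a regret with all the stated properties.
\end{proof}

\begin{remark}
In the homogeneous case of (b) with $W=1$, formula \eqref{eq:D} reads $\cD=N/18$. This is Example~\ref{ex:univ}. The theorem also shows what is gained by passing from regular to subregular quadrangles. For $p<\infty$, an everywhere-defined statistic of a subregular regret is the statistic of a regular one exactly when $\cS(0)=\{0\}$.
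\end{remark}

Theorem~\ref{thm:main} holds for $p=\infty$, but Theorem~\ref{thm:stat}(a) does not.

\begin{proposition}\label{prop:infty}
If $\cL^\infty$ is infinite dimensional, there is a single-valued Lipschitz map $\cS$ on $\cL^\infty$ that satisfies {\rm(S1)} and is not the statistic of any subregular regret.
\end{proposition}

\begin{proof}
Talagrand \cite{Talagrand} proved that the norm and weak topologies of $\ell^\infty$ generate different Borel $\sigma$-algebras. Hence some norm-closed set $Z\subset\ell^\infty$ is not weakly Borel. After a translation, $0\in Z$.

Choose disjoint events $F_0,F_1,\dots$ of positive probability and put $Jx=(\sum_{k\ge1}x_k1_{F_k})^\circ$. Comparing the values on $F_k$ and $F_0$ gives $\frac12\|x\|_\infty\le\|Jx\|_\infty\le2\|x\|_\infty$, so $J(Z)$ is closed. The map
\[
\cS(X)=\E[X]+\dist(X^\circ,J(Z))
\]
is Lipschitz and satisfies (S1). If a subregular regret $\cV$ generated $(\cR,\cS)$, then
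\[
Z=\{x:\cS(Jx)=0\}=\{x:\cV(Jx)=\cR(Jx)\}.
\]
The functions $\cV\circ J$ and $\cR\circ J$ are closed and convex, hence weakly lower semicontinuous. So $Z$ would be weakly Borel, a contradiction.
\end{proof}

\section{Statistics of a Prescribed Risk Measure}\label{sec:given}

The risk measures built above admit many statistics because they are rotund. A risk measure that is affine along segments admits far fewer. For finite $\cR$, consider the following conditions.
\begin{itemize}
\item[(S3)] If $Z=\theta X+(1-\theta)Y$ with $\theta\in(0,1)$, and $\cR(Z)=\theta\cR(X)+(1-\theta)\cR(Y)$, then $\theta\cS(X)+(1-\theta)\cS(Y)\subseteq\cS(Z)$.
\item[(S4)] If $X\le Y$ and $\cR(X)=\cR(Y)$, then $\cS(Y)\subseteq\cS(X)$.
\end{itemize}
Every generated pair satisfies (S3), because $(X,C)\mapsto C+\cV(X-C)$ is convex. If $\cV$ is monotone, the pair also satisfies (S4), because for $C\in\cS(Y)$,
\[
C+\cV(X-C)\le C+\cV(Y-C)=\cR(Y)=\cR(X).
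\]

\subsection{Finitely Many Scenarios}

\begin{theorem}[Scenario Theorem]\label{thm:finite}
Let the probability space be finite. Let $\cR$ be a finite, positively homogeneous, subregular risk measure, and let $\cS$ be positively homogeneous and satisfy {\rm(S1)}.
\begin{itemize}
\item[\rm(a)] A subregular regret generating $(\cR,\cS)$ exists if and only if $\cS$ is semicontinuous and {\rm(S3)} holds.
\item[\rm(b)] A monotone one exists if and only if, in addition, $\cR$ is monotone and {\rm(S4)} holds.
\end{itemize}
In both cases the regret can be chosen finite and positively homogeneous.
\end{theorem}

\begin{proof}
Necessity follows from Theorem~\ref{thm:main} and the preceding observations.

For sufficiency in (a), note that $\cG$ is finite, lower semicontinuous and positively homogeneous, and that $\cG(X)>\E[X]$ for $X\ne0$. Compactness of the unit sphere gives $\delta>0$ with $\cG(X)\ge\E[X]+\delta\|X\|_p$. Define
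\[
\cV(X)=\inf\Big\{\sum_{i=1}^k\cG(X_i):\ k\ge1,\ \sum_{i=1}^kX_i=X\Big\}.
\]
Then $\cR\le\cV\le\cG$, and $\cV$ is sublinear, hence continuous. By Carath\'eodory's theorem for cones, applied to the graph of $\cG$, we may fix $k=\dim\cL^p+1$. The infimum is then attained, because $\sum_i\cG(X_i)\ge\E[X]+\delta\sum_i\|X_i\|_p$.

Suppose that $\cV(X)=\cR(X)$. For an optimal decomposition,
\[
\cR(X)\le\sum_i\cR(X_i)\le\sum_i\cG(X_i)=\cR(X).
\]
So $0\in\cS(X_i)$ for all $i$. By subadditivity, $\cR(X_1+\dots+X_j)=\sum_{i\le j}\cR(X_i)$ for every $j$. Applying (S3) with $\theta=1/2$ and homogeneity to the successive partial sums gives $0\in\cS(X)$. Proposition~\ref{prop:test} proves (a).

For (b), put $\widetilde\cV(X)=\inf_{Y\ge X}\cV(Y)$. This functional is monotone and sublinear, and $\cR\le\widetilde\cV\le\cG$. The infimum is attained, because $\cV\ge\E$ and the sets $\{Y\ge X:\E[Y]\le b\}$ are compact. Suppose that $\widetilde\cV(X)=\cR(X)$, and let $Y$ be a minimizer. Then $\cR(X)\le\cR(Y)\le\cV(Y)=\cR(X)$. Hence $0\in\cS(Y)$, and (S4) gives $0\in\cS(X)$. Proposition~\ref{prop:test} applies again.
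\end{proof}

\subsection{Conditional Value-at-Risk}

For $\alpha\in(0,1)$, the monotone regret $\E[X_+]/(1-\alpha)$ generates $\cvar_\alpha$ together with the $\alpha$-quantile interval \cite{RU}. Requiring a single-valued statistic leaves only one possibility.

\begin{proposition}\label{prop:cvar}
Let the probability space be atomless, let $p<\infty$, and let $\cR=\cvar_\alpha$. For single-valued $\cS$, a monotone subregular regret generating $(\cR,\cS)$ exists if and only if $\cS=\cvar_\alpha$.
\end{proposition}

\begin{proof}
If $\cS=\cR$, Proposition~\ref{prop:test} applies to $\cV=\max\{\cR/2,\,2\cR\}$.

Conversely, suppose that such a regret exists. Then $\cS$ is continuous by (S2). For an event $F$ with $\P(F)=1-\alpha$, let $\mathcal K_F$ be the cone of nonnegative elements of $\cL^p$ that vanish outside $F$. On this cone $\cR(X)=\E[X]/(1-\alpha)$. By (S3) and $\cS(0)=0$, the statistic is additive and positively homogeneous on $\mathcal K_F$. Since $1_F\le1$ and $\cR(1_F)=\cR(1)$, (S4) gives $\cS(1_F)=1$.

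Let $n\ge(1-\alpha)/\alpha$ be an integer, and let $F_1,F_2$ be events of probability $(1-\alpha)/n$. There is an event $F_3$, disjoint from both, of probability $(1-\alpha)(1-1/n)$. Then
\[
\cS(1_{F_1})=1-\cS(1_{F_3})=\cS(1_{F_2}).
\]
Splitting $F$ into $n$ events of equal probability shows that this common value is $1/n$. So $\cS=\cR$ on the elements of $\mathcal K_F$ that are constant on the cells of such a partition. As $n$ and the partition vary, these elements form a dense subset of $\mathcal K_F$. Hence $\cS=\cR$ on $\mathcal K_F$.

For general $X$, let $C$ be an $\alpha$-quantile and put $Y=C+(X-C)_+$. Then $Y\ge X$ and $\cR(Y)=\cR(X)$. Since $\P(X>C)\le1-\alpha$, we have $Y-C\in\mathcal K_F$ for some $F$. By (S4) and translation equivariance,
\[
\cS(X)=\cS(Y)=\cR(Y)=\cR(X).\qedhere
\]
\end{proof}

\end{document}
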